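# THE LEWIS–LUCCHETTI VARIATIONAL PRINCIPLE IN BANACH SPACES: COUNTEREXAMPLES AND CHARACTERIZATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis and Lucchetti proved that if a locally Lipschitz function $h$ on $\mathbf R^n$ lies below a proper closed convex function $f$, then some limit of Clarke subgradients of $h$ is the slope of an affine minorant of $f$. We show that, with limits taken in norm, this principle fails in every infinite-dimensional Banach space, even when $h$ is $C^\infty$ and $f$ is the indicator function of a subspace. We then assume that $f$ is finite and continuous at some point, or that $h$ is globally Lipschitz. Under this assumption the principle holds in Asplund spaces, and its version for limits of convex combinations of subgradients holds exactly in the spaces containing no copy of $\ell_1$.

**Key words.** variational principle, sandwich theorem, Clarke subdifferential, minimal convex majorant, Asplund space, spaces containing $\ell_1$

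**AMS subject classifications.** 49J52, 46B20, 46B22, 46G05

## 1. Introduction

A smooth function that is bounded above has arbitrarily small derivatives. Lewis and Lucchetti [14, Theorem 3.8] found that the constant bound can be replaced by a convex one. If $f$ is a proper closed convex function on $\mathbf R^n$, with conjugate $f^*$, and $h\le f$ is locally Lipschitz, then

$$\operatorname{dom}f^*\cap\operatorname{cl}(\operatorname{Im}\partial h)\neq\emptyset, \tag{1.1}$$

where $\operatorname{Im}\partial h$ is the range of the Clarke subdifferential. For constant $f$, Ekeland's principle [6] gives (1.1) in every Banach space, with the closure taken in the dual norm. This paper asks how much of the general statement survives there.

Ekeland's principle always shows that the two sets in (1.1) are at distance zero. The difficulty is to make the approximating subgradients converge. The proof in [14] uses the mean value inequality of Clarke and Ledyaev [4], in the form given by Lewis and Ralph [15], and then the compactness of closed bounded sets in $\mathbf R^n$. Mean value inequalities of this kind are available in Banach spaces [4], [20], [10], and the associated duality and squeeze theorems were developed further by Borwein and Fitzpatrick [2]. These mean value inequalities supply a subgradient for each positive tolerance, but assert no convergence as the tolerance tends to zero. We know of no earlier determination of the spaces in which (1.1) holds.

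Our first result is that (1.1), in its full generality, characterizes finite dimension. On every infinite-dimensional Banach space we construct a closed subspace $Y$ and a $C^\infty$ function $h$, nonpositive on $Y$, such that

$$\|h'(x)\|\cdot\|h'(x)|_Y\|\ge1\quad\text{for all }x.$$

Thus the graph of $h$ can be almost horizontal along $Y$ only where it is very steep in some other direction, and (1.1) fails for the indicator function of $Y$.

We then impose the condition

$$f\text{ is continuous at some point of its domain, or }h\text{ is globally Lipschitz.}\tag{C}$$

Now the answer depends on the geometry of the space. Under (C), we prove (1.1) in every Asplund space, and we prove that the weaker conclusion

$$\operatorname{dom}f^*\cap\operatorname{cl}\operatorname{conv}(\operatorname{Im}\partial h)\neq\emptyset\tag{1.2}$$

holds for all pairs satisfying (C) if and only if the space contains no isomorphic copy of $\ell_1$. In the counterexample both functions are globally Lipschitz, and $f$ can be an equivalent norm.

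It follows that a Banach lattice satisfies (1.1) for all such pairs exactly when it is Asplund. For non-Asplund spaces that do not contain $\ell_1$, we obtain (1.2) under (C) but do not decide (1.1).

## 2. Notation and preliminary results

Throughout, $X$ is a real Banach space, and $B$ and $B^*$ are the closed unit balls of $X$ and $X^*$. Closures, diameters, and distances refer to the norm unless we say otherwise, and $\operatorname{dist}(A,D)=\inf\{\|a-d\|:a\in A,\ d\in D\}$. The indicator function $I_A$ is $0$ on $A$ and $\infty$ elsewhere.

We write $\Gamma_0(X)$ for the convex lower semicontinuous functions $f:X\to(-\infty,\infty]$ whose domain $\operatorname{dom}f=\{f<\infty\}$ is nonempty. The conjugate of $f$ is

$$f^*(y)=\sup_{x\in X}\{\langle y,x\rangle-f(x)\}\qquad(y\in X^*).$$

So $\operatorname{dom}f^*$ is the convex set of slopes of continuous affine minorants of $f$, and $p\le f$ implies $\operatorname{dom}p^*\subset\operatorname{dom}f^*$. For convex functions, $\partial$ is the usual subdifferential. For locally Lipschitz $h:X\to\mathbf R$ we put, following [3],

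$$h^\circ(x,d)=\limsup_{z\to x,\ t\searrow0}\frac{h(z+td)-h(z)}t,\qquad\partial h(x)=\{y\in X^*:y\le h^\circ(x,\cdot)\},$$

and $\operatorname{Im}\partial h=\bigcup_x\partial h(x)$. The function $h^\circ(x,\cdot)$ is continuous and sublinear.

The space $X$ is *Asplund* if every continuous convex function on an open convex subset of $X$ is Fréchet differentiable on a dense $G_\delta$ subset of that set. Reflexive spaces and spaces with separable dual are Asplund. A *slice* of a set $K\subset X^*$ is a nonempty set of the form $\{y\in K:\langle y,d\rangle>\alpha\}$, with $d\in X$ and $\alpha\in\mathbf R$.

We shall use the following facts from Banach space theory.

**THEOREM 2.1.**

(a) (See [11], [17].) *If $X$ is infinite-dimensional, then some sequence of unit vectors in $X^*$ converges weak\* to $0$.*

(b) (See [16] or [18, Theorem 2.32].) *If $X$ is Asplund, then every nonempty weak\* compact convex subset of $X^*$ has slices of arbitrarily small diameter.*

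(c) (See [8, Corollary VI.18].) *If $X$ contains no copy of $\ell_1$, then every nonempty weak\* compact convex subset of $X^*$ has finite convex combinations of slices of arbitrarily small diameter.*

We also need the finite-dimensional sandwich theorem behind (1.1).

**THEOREM 2.2** (see [14, Theorem 3.5 and Proposition 2.1]). *Let $f,g\in\Gamma_0(\mathbf R^n)$, with $0\in\operatorname{int}(\operatorname{dom}f-\operatorname{dom}g)$, and let $h$ be locally Lipschitz, with $f\ge h\ge-g$. Then $f\ge a+\langle y,\cdot\rangle\ge-g$ for some $a\in\mathbf R$ and $y\in\operatorname{cl}(\operatorname{Im}\partial h)$.*

A routine reduction to this theorem gives a weak\* version of (1.1) in any space.

**PROPOSITION 2.1.** *If $f\in\Gamma_0(X)$ and $h\le f$ is locally Lipschitz, then $\operatorname{dom}f^*$ meets the weak\* closure of $\operatorname{Im}\partial h$.*

*Proof.* After a translation, $0\in\operatorname{dom}f$. Choose $r>0$ and $c\in\mathbf R$ with $h\ge c$ on $rB$. For each finite-dimensional subspace $E$, apply Theorem 2.2 to the restrictions to $E$ of $f$, $h$, and $g=I_{rB}-c$. The resulting $a_E$ and $y_E\in\operatorname{cl}(\operatorname{Im}\partial(h|_E))$ satisfy

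$$c+r\|y_E\|\le a_E\le f(0),\qquad f\ge c+y_E\ \text{ on }E.$$

Extend each $y_E$ to $X$ with the same norm. The bounded net $(y_E)$ has a weak\* cluster point $y$. Then $f\ge c+y$, so $y\in\operatorname{dom}f^*$.

Given a finite set $D\subset X$ and $\varepsilon>0$, choose $E\supset D$ with $|y_E-y|<\varepsilon$ on $D$. Then choose $x\in E$ and $z\in\partial(h|_E)(x)$ with $|z-y|<\varepsilon$ on $D$. Since $z\le h^\circ(x,\cdot)$ on $E$, the Hahn–Banach theorem extends $z$ to an element of $\partial h(x)$. □

Our last preliminary is a standard refinement of Theorem 2.1(a). It lets us transfer constructions from $c_0$ to any infinite-dimensional space.

**PROPOSITION 2.2.** *If $X$ is infinite-dimensional, there are sequences $(e_j)$ in $3B$ and $(e_j^*)$ in $X^*$ such that $\langle e_i^*,e_j\rangle=\delta_{ij}$ and $e_j^*\to0$ weak\*.*

*Proof.* Let $(z_n)$ be a weak\* null sequence of unit vectors, and suppose the pairs with index $i<j$ have been chosen. Put

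$$E=\operatorname{span}\{e_i^*:i<j\},\qquad w_n=z_n-\sum_{i<j}\langle z_n,e_i\rangle e_i^*.$$

Then $w_n$ vanishes at $e_1,\dots,e_{j-1}$, and $\|w_n-z_n\|\to0$.

We claim that $\operatorname{dist}(w_n,E)>1/3$ for all large $n$. Otherwise, along a subsequence, there are $g_n\in E$ with $\|w_n-g_n\|\le1/3$ and $g_n\to g$. Weak\* lower semicontinuity of the norm gives $\|g\|\le1/3$, which is incompatible with $\|w_n\|\to1$.

The number $\operatorname{dist}(w_n,E)$ is the norm of $w_n$ on $\bigcap_{i<j}\ker e_i^*$. Hence we can choose $n\ge j$ with $\|w_n-z_n\|\le1/j$, and $e_j\in3B$ in this intersection with $\langle w_n,e_j\rangle=1$. Set $e_j^*=w_n$. □

## 3. A smooth counterexample

For a countable set $J$, call a function on $c_0(J)$ *finitary* if, near each point, it is a $C^\infty$ function of finitely many coordinates. Such a function is $C^\infty$ in the Fréchet sense. Smooth functions without critical points are abundant in many infinite-dimensional spaces, and local dependence on finitely many coordinates is one of the tools for building them; see [1], [7]. Here we need a uniform lower bound on the derivative.

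Fix a nondecreasing $C^\infty$ function $\theta:\mathbf R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$\psi(s)=-\int_s^\infty\theta(-1-r)\,dr,\qquad\Psi(u)=\sum_{n\ge1}\psi(u_n)\quad(u\in c_0).$$

The function $\psi$ is nonpositive and nondecreasing, vanishes on $[-1,\infty)$, and has derivative $1$ on $(-\infty,-2]$. Thus $\Psi$ is finitary, $\Psi\le0$, and $\Psi(0)=0$.

The next proposition is modeled on Wald's game [19], in which the player who names the larger integer wins. Each of two sequences $u$ and $v$ encodes a number, and the player whose number is smaller can always gain at unit rate by increasing a suitable coordinate.

**PROPOSITION 3.1.** *There is a bounded finitary function $F$ on $c_0\times c_0$ such that the function*

$$P(u,v)=F(u,v)+\Psi(u)-\Psi(v)$$

*has the following property: at every point there is an index $n$ with*

$$\frac{\partial P}{\partial u_n}\ge1\qquad\text{or}\qquad\frac{\partial P}{\partial v_n}\le-1.$$

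*Proof.* Let $\chi=5\arctan$. Since $\chi'>0$ everywhere and $\chi'\ge1$ on $[-2,1]$,

$$\chi'+\psi'\ge1\quad\text{on }(-\infty,1].\tag{3.1}$$

Let $\kappa(s)=\theta(s+1)\theta(2-s)$, which equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$. For $u\in c_0$ and $s\in\mathbf R$, put

$$\tau(u)=1+\sum_{n\ge1}n\,\theta(2u_n-1),\qquad\mu(s,u)=\sum_{n\ge1}\kappa(n-s)\chi(u_n).$$

Both sums are locally finite. The function $\tau$ is nondecreasing in each coordinate, and

$$u_n\ge1\quad\text{implies}\quad\tau(u)\ge n+1.\tag{3.2}$$

For each $s$, at most three indices contribute to $\mu$, so $\mu$ and $\partial\mu/\partial s$ are bounded on $\mathbf R\times c_0$.

For a constant $\Lambda>0$, define

$$G(a,b,u,v)=\Lambda\arctan(a-b)+\theta(1+b-a)\,\mu(b,u)-\theta(1+a-b)\,\mu(a,v).$$

When $a\le b$ we have $\theta'(1+b-a)=0$, so

$$\frac{\partial G}{\partial a}=\frac{\Lambda}{1+(a-b)^2}-\theta'(1+a-b)\,\mu(a,v)-\theta(1+a-b)\,\frac{\partial\mu}{\partial s}(a,v).$$

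The last two terms are bounded independently of $\Lambda$, and they vanish if $a\le b-1$. If $b-1\le a\le b$, the first term is at least $\Lambda/2$. We can therefore fix $\Lambda$ so that

$$\partial G/\partial a\ge0\quad\text{whenever }a\le b.\tag{3.3}$$

Set $F(u,v)=G(\tau(u),\tau(v),u,v)$. This function is bounded and finitary, and $P(u,v)=-P(v,u)$.

Suppose first that $a=\tau(u)\le b=\tau(v)$. Since $b\ge1$, there is a positive integer $n\in[b,b+1]$, and $u_n<1$ by (3.2). We have $\theta(1+b-a)=\kappa(n-b)=1$, so (3.1) and (3.3) give

$$\frac{\partial P}{\partial u_n}=\frac{\partial G}{\partial a}\,\frac{\partial\tau}{\partial u_n}+\chi'(u_n)+\psi'(u_n)\ge1.$$

If instead $\tau(v)\le\tau(u)$, antisymmetry gives the other alternative. □

We now take infinitely many rescaled copies of $P$ and switch them on one at a time.

**THEOREM 3.1.** *Every infinite-dimensional Banach space $X$ has a closed subspace $Y$ and a $C^\infty$ function $h:X\to\mathbf R$ such that $h\le0$ on $Y$ and*

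$$\|h'(x)\|\cdot\|h'(x)|_Y\|\ge1\quad\text{for all }x\in X.\tag{3.4}$$

*In particular, (1.1) fails for $h$ and $f=I_Y$.*

*Proof.* We work first on $c_0(J)$, where the countable set $J$ indexes coordinates named $t$, $u_n^k$, and $v_n^k$, for $k,n\ge1$. Write $u^k=(u^k_n)_n$ and $v^k=(v_n^k)_n$. With $F$ as in Proposition 3.1 and $M=\sup|F|$, put

$$Q(u,v)=M+F(u,v)-\Psi(v).$$

Then $Q\ge0$, $Q(u,0)\le2M$, and $\Psi(u)+Q(u,v)=M+P(u,v)$. Define

$$H=-2M-2^{1-t}+\sum_{k\ge1}2^{-k}\Big[\Psi(u^k)+\theta(t-k)\,Q(u^k,4^kv^k)\Big].$$

On a suitable neighborhood of any point of $c_0(J)$, all but finitely many of the functions $\psi(u_n^k)$ and $\theta(t-k)$ vanish identically. Hence $H$ is finitary. Moreover, $H\le0$ when all the coordinates $v_n^k$ are zero. Since $Q\ge0$,

$$\partial H/\partial t\ge2^{-t}\quad\text{everywhere.}\tag{3.5}$$

Fix a point of $c_0(J)$. Let $\alpha$ be the largest absolute value, at that point, of the partial derivatives of $H$ with respect to $t$ and the $u_n^k$. Let $\beta$ be the largest absolute value of all the partial derivatives. Then $\beta\ge\alpha>0$. We claim that

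$$\alpha\ge2^{-k-1}\quad\text{or}\quad\beta\ge2^k,\qquad\text{for each }k\ge1.\tag{3.6}$$

If $t\le k+1$, this follows from (3.5). If $t>k+1$, the only summand involving $u^k$ or $v^k$ equals $2^{-k}[M+P(u^k,4^kv^k)]$. Proposition 3.1 then gives an $n$ with $\partial H/\partial u^k_n\ge2^{-k}$ or $\partial H/\partial v_n^k\le-2^k$, proving (3.6).

If $\alpha\ge1/4$, then $\alpha\beta\ge1/16$. Otherwise choose $k\ge1$ with $2^{-k-2}\le\alpha<2^{-k-1}$; then (3.6) gives $\alpha\beta\ge1/4$. In either case $\alpha\beta\ge1/16$.

Now index the system of Proposition 2.2 by $J$. The formula $Tx=(\langle e_j^*,x\rangle)_{j\in J}$ defines a bounded operator $T:X\to c_0(J)$ that sends $e_j$ to the $j$th unit vector. Let $Y$ consist of those $x$ for which all the coordinates $v_n^k$ of $Tx$ vanish, and let $h=12\,H\circ T$. Then $h$ is $C^\infty$, $h\le0$ on $Y$, and

$$\langle h'(x),e_j\rangle=12\,\partial_jH(Tx).$$

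All the $e_j$ have norm at most $3$, and those corresponding to $t$ and the $u_n^k$ lie in $Y$. With $\alpha$ and $\beta$ computed at $Tx$, we obtain $\|h'(x)|_Y\|\ge4\alpha$ and $\|h'(x)\|\ge4\beta$. This proves (3.4).

Finally, $\partial h(x)=\{h'(x)\}$, so every $y\in\operatorname{cl}(\operatorname{Im}\partial h)$ satisfies $\|y\|\,\|y|_Y\|\ge1$. Every $y\in\operatorname{dom}(I_Y)^*$, on the other hand, vanishes on $Y$. □

Together with [14, Theorem 3.8], this gives our first characterization.

**COROLLARY 3.1.** *A Banach space $X$ is finite-dimensional if and only if (1.1) holds for every $f\in\Gamma_0(X)$ and every locally Lipschitz $h\le f$.*

## 4. Variational principles

To obtain positive results under (C), we first lower $f$ as far as possible. A *minimal convex majorant* of $h$ is a minimal element, for the pointwise order, of the set of convex functions $p:X\to(-\infty,\infty]$ with $p\ge h$. Such majorants are studied in [9], following work of Demyanov and Rubinov.

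If $h$ is continuous and $h\le f\in\Gamma_0(X)$, then $h$ has a minimal convex majorant $p\le f$. This follows from Zorn's lemma, because the infimum of a chain of convex majorants is a convex majorant. The lower semicontinuous hull of $p$ is again a convex majorant, so $p\in\Gamma_0(X)$.

The next proposition shows that every approximate subdifferential of $p$ is at distance zero from $\operatorname{Im}\partial h$. Its proof applies Ekeland's principle to a conical hull, a device familiar from multidirectional mean value inequalities [20], [10].

**PROPOSITION 4.1.** *Let $p\in\Gamma_0(X)$ be a minimal convex majorant of a locally Lipschitz function $h$. For every $x_0\in\operatorname{dom}p$ and $\delta,\varepsilon>0$, there is $y\in X^*$ such that $\operatorname{dist}(y,\operatorname{Im}\partial h)\le\varepsilon$ and*

$$p(x)\ge p(x_0)+\langle y,x-x_0\rangle-\delta\quad\text{for all }x\in X.$$

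*Proof.* We may assume $x_0=0$ and $p(0)=0$. The function

$$\Phi(x,\lambda)=\lambda p(x/\lambda)-(1-\lambda)\delta\qquad(x\in X,\ 0<\lambda\le1)$$

is jointly convex and lower semicontinuous. It satisfies $\Phi(x,1)=p(x)$ and, by convexity of $p$, $\Phi(x,\lambda)\ge p(x)-\delta$.

The convex function $\inf_\lambda\Phi(\cdot,\lambda)$ lies below $p$ and equals $-\delta$ at the origin. By minimality it does not majorize $h$, so $\Phi(x_1,\lambda_1)<h(x_1)$ for some $x_1$ and $\lambda_1$. Put

$$q(x)=\min_{\lambda_1\le\lambda\le1}\Phi(x,\lambda).$$

Since the interval is compact, $q\in\Gamma_0(X)$. Also $h-\delta\le q\le p$ and $q(x_1)<h(x_1)$.

Ekeland's principle gives a point $\bar x$ with $q(\bar x)<h(\bar x)$ that minimizes $q-h+\varepsilon\|\cdot-\bar x\|$. For $d\in X$ and $0<t\le1$,

$$q(\bar x+d)-q(\bar x)\ge\frac{q(\bar x+td)-q(\bar x)}t\ge\frac{h(\bar x+td)-h(\bar x)}t-\varepsilon\|d\|.$$

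Letting $t\searrow0$, we see that the convex function

$$d\mapsto q(\bar x+d)+h^\circ(\bar x,-d)+\varepsilon\|d\|$$

is minimized at $0$. Its last two terms are continuous, so the convex sum rule gives $0\in\partial q(\bar x)-\partial h(\bar x)+\varepsilon B^*$. Choose $y\in\partial q(\bar x)$ within distance $\varepsilon$ of $\partial h(\bar x)$.

Write $q(\bar x)=\Phi(\bar x,\bar\lambda)$ and $\bar w=\bar x/\bar\lambda\in\operatorname{dom}p$. We have $\bar\lambda<1$, since $q(\bar x)<h(\bar x)\le p(\bar x)$. Put $\varphi=p-y+\delta$. For every $x$,

$$\varphi(x)\ge q(x)-\langle y,x\rangle+\delta\ge q(\bar x)-\langle y,\bar x\rangle+\delta=\bar\lambda\,\varphi(\bar w).$$

Taking $x=\bar w$ gives $\varphi(\bar w)\ge0$. Hence $\varphi\ge0$ everywhere, as required. □

Since $x_0$ is arbitrary, we can localize repeatedly. The proof of (ii) below is Kenderov's slicing argument for monotone operators; see [18, Chapter 2].

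**PROPOSITION 4.2.** *Let $f\in\Gamma_0(X)$, let $h\le f$ be locally Lipschitz, and assume* (C). *Then there is a nonempty family $\mathcal K$ of nonempty weak\* compact convex subsets of $\operatorname{dom}f^*$ such that*

(i) *$\operatorname{dist}(K,\operatorname{Im}\partial h)=0$ for every $K\in\mathcal K$;*

(ii) *every slice of a member of $\mathcal K$ contains a member of $\mathcal K$.*

*Proof.* If $h$ is $k$-Lipschitz, then $x\mapsto\inf_w\{f(w)+k\|x-w\|\}$ is a $k$-Lipschitz convex function between $h$ and $f$, and we may use it in place of $f$. So we assume that $f$ is continuous at a point of its domain.

Let $p\le f$ be a minimal convex majorant of $h$. It is bounded above near that point, and hence Lipschitz on some open ball $U_0$. For nonempty open $U\subset U_0$, let $K(U)$ be the weak\* closed convex hull of $\partial p(U)=\bigcup_{x\in U}\partial p(x)$. Let $\mathcal K$ be the family of these sets, which are nonempty and weak\* compact.

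The identity $p^*(y)=\langle y,x\rangle-p(x)$, valid for $y\in\partial p(x)$, shows that $p^*$ is bounded above on $\partial p(U_0)$. Since $p^*$ is convex and weak\* lower semicontinuous, $K(U)\subset\operatorname{dom}p^*\subset\operatorname{dom}f^*$.

(i) Choose a ball $x_0+rB\subset U$. Given $\varepsilon>0$, take $y$ from Proposition 4.1 with $\delta=r\varepsilon$. For a unit vector $d$ and any $y'\in\partial p(x_0+rd)$,

$$r\langle y,d\rangle-r\varepsilon\le p(x_0+rd)-p(x_0)\le r\langle y',d\rangle.$$

As $y'\in K(U)$, weak\* separation gives $y\in K(U)+\varepsilon B^*$. Thus $\operatorname{dist}(K(U),\operatorname{Im}\partial h)\le2\varepsilon$.

(ii) Consider a slice $S=\{y\in K(U):\langle y,d\rangle>\alpha\}$. There are $x\in U$ and $y\in\partial p(x)$ with $\langle y,d\rangle>\alpha$. Fix $\alpha'$ strictly between these two numbers, and fix $s>0$ with $x+sd\in U$. The set

$$V=\{w\in U:\ w-sd\in U,\ \ p(w)-p(w-sd)>s\alpha'\}$$

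is open and contains $x+sd$. For $w\in V$ and $y'\in\partial p(w)$,

$$s\langle y',d\rangle\ge p(w)-p(w-sd)>s\alpha'.$$

Hence $\langle\cdot,d\rangle\ge\alpha'$ on $K(V)$, and $K(V)\subset S$. □

**THEOREM 4.1.** *Let $f\in\Gamma_0(X)$, let $h\le f$ be locally Lipschitz, and assume* (C).

(a) *If $X$ is Asplund, then $\operatorname{dom}f^*\cap\operatorname{cl}(\operatorname{Im}\partial h)\ne\emptyset$.*

(b) *If $X$ contains no copy of $\ell_1$, then $\operatorname{dom}f^*\cap\operatorname{cl}\operatorname{conv}(\operatorname{Im}\partial h)\ne\emptyset$.*

*Proof.* Take $\mathcal K$ from Proposition 4.2.

(a) By Theorem 2.1(b) and property (ii), there is a sequence $K_1\supset K_2\supset\cdots$ in $\mathcal K$ with diameters tending to $0$. These sets have a common point $y\in\operatorname{dom}f^*$. By property (i), $\operatorname{dist}(y,\operatorname{Im}\partial h)\le\operatorname{diam}K_n$ for every $n$.

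(b) Let $\mathcal K'$ consist of the finite convex combinations $\sum_i\lambda_iK_i$ of members of $\mathcal K$. Each of these is a nonempty weak\* compact subset of $\operatorname{dom}f^*$ at distance zero from $\operatorname{conv}(\operatorname{Im}\partial h)$.

Given $\varepsilon>0$, Theorem 2.1(c) and property (ii) show that each $K_i$ contains some $K_i'\in\mathcal K'$ of diameter less than $\varepsilon$. Then $\sum_i\lambda_iK_i'$ belongs to $\mathcal K'$, lies in $\sum_i\lambda_iK_i$, and has diameter less than $\varepsilon$. We conclude as in (a), using a decreasing sequence in $\mathcal K'$. □

In particular, when $X=\mathbf R^n$ and $\operatorname{dom}f$ has an interior point, this proves (1.1) without the Clarke–Ledyaev inequality or any fixed point theorem.

## 5. Spaces containing $\ell_1$

We now show that the hypothesis on $X$ in Theorem 4.1(b) is necessary. We need finite sets that fill out a weak\* compact set in the limit, but whose convex combinations cannot converge in norm as the indices tend to infinity. The first property comes from the usual topological device of passing to an irreducible surjection.

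**PROPOSITION 5.1.** *Suppose $X$ contains a copy of $\ell_1$. Then there are a unit vector $e\in X$, a weak\* compact set $A\subset\{y\in X^*:\langle y,e\rangle=0\}$, and nonempty finite sets $A_1,A_2,\ldots\subset A$ with the following properties.*

(i) *For every $x\in X$, $\ \max_{y\in A_N}\langle y,x\rangle\to\max_{y\in A}\langle y,x\rangle$ as $N\to\infty$.*

(ii) *If $y=\sum_N\lambda_Ny_N$ is a finite convex combination with $y_N\in\operatorname{conv}A_N$, then for every $m\ge1$,*

$$\operatorname{dist}\big(y,\operatorname{conv}(A_1\cup\dots\cup A_m)\big)\ge\sum_{N>m}\lambda_N.$$

*Proof.* Choose unit vectors $e,e_1,e_2,\dots$ equivalent to the usual basis of $\ell_1$. Let $\Omega=\{0,1\}^{\mathbf N}$, with the product topology, and define $\pi(y)=(\langle y,e_n\rangle)_{n\ge1}$ for $y\in X^*$. The map $\pi$ is continuous from the weak\* topology to the product topology. By the Hahn–Banach theorem, for large $R$ it maps the weak\* compact set

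$$\{y\in RB^*:\ \langle y,e\rangle=0,\ \pi(y)\in\Omega\}$$

onto $\Omega$. By compactness of the fibers and Zorn's lemma, this set has a minimal weak\* compact subset $A$ with $\pi(A)=\Omega$.

Let $\Omega_N$ consist of the $2^N$ sequences $\omega\in\Omega$ whose first $N$ entries are arbitrary and which satisfy, for $n>N$,

$$\omega_n=\begin{cases}0&\text{if }2^N\text{ divides }n,\\1&\text{otherwise.}\end{cases}$$

Choose a finite set $A_N\subset A$ with $\pi(A_N)=\Omega_N$.

(i) Let $\alpha<\max_{y\in A}\langle y,x\rangle$. Then $A'=\{y\in A:\langle y,x\rangle\le\alpha\}$ is a proper compact subset of $A$. By minimality, $\Omega\setminus\pi(A')$ is a nonempty open set. It therefore meets $\Omega_N$ for all large $N$, and for these $N$ we have $A_N\not\subset A'$.

(ii) Let $n$ be an odd multiple of $2^m$ that exceeds $m$ and every $N$ with $\lambda_N>0$. For $N<n$, the elements of $A_N$ take the value $0$ at $e_n$ if $N\le m$, and the value $1$ if $N>m$. Hence every $y'\in\operatorname{conv}(A_1\cup\dots\cup A_m)$ satisfies

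$$\|y-y'\|\ge\langle y-y',e_n\rangle=\sum_{N>m}\lambda_N.\qquad\square$$

**THEOREM 5.1.** *Suppose $X$ contains a copy of $\ell_1$. Then there are a unit vector $e$, a continuous sublinear function $f$ vanishing on the line $\mathbf Re$, and a globally Lipschitz function $h\le f$ such that*

$$\langle z,e\rangle>0\quad\text{for all }z\in\operatorname{cl}\operatorname{conv}(\operatorname{Im}\partial h).\tag{5.1}$$

*In particular, (1.2) fails.*

*Proof.* Take $e$, $A$, and $A_N$ from Proposition 5.1, and choose $e^*\in X^*$ with $\langle e^*,e\rangle=1$. Define

$$f(x)=\max_{y\in A}\langle y,x\rangle,\qquad h_N(x)=\max_{y\in A_N}\langle y,x\rangle+4^{-N}\langle e^*,x\rangle-2^{-N},\qquad h=\inf_{N\ge1}h_N.$$

The function $f$ is continuous and sublinear, and it vanishes on $\mathbf Re$. The $h_N$ have a common Lipschitz constant and $h_N(0)\ge-1/2$, so $h$ is finite and globally Lipschitz.

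Fix $x$. For large $N$ we have $4^{-N}\langle e^*,x\rangle<2^{-N}$, and hence $h_N(x)<f(x)$. Thus $h(x)<f(x)$. On the other hand, $h_N(x)\to f(x)$ by Proposition 5.1(i). So there are $\gamma>0$ and $m$ such that $h_N(x)\ge h(x)+2\gamma$ for all $N>m$. The common Lipschitz constant then gives a single neighborhood of $x$ on which $h_N\ge h+\gamma$ for all $N>m$.

On this neighborhood $h=\min_{N\le m}h_N$. The rule for Clarke subdifferentials of finite maxima and minima [3, Proposition 2.3.12] yields

$$\operatorname{Im}\partial h\subset D:=\operatorname{conv}\bigcup_{N\ge1}\big(A_N+4^{-N}e^*\big).$$

Each $z\in D$ is a finite convex combination $\sum_N\lambda_N(y_N+4^{-N}e^*)$ with $y_N\in\operatorname{conv}A_N$, so that

$$\langle z,e\rangle=\sum_N\lambda_N4^{-N}>0.$$

Suppose (5.1) fails. Then some sequence $z^j\in D$ converges to a point $\bar z$ with $\langle\bar z,e\rangle=0$. Write $\lambda_N^j$ and $y_N^j$ for the data representing $z^j$. The last display shows that $\lambda_N^j\to0$ for each fixed $N$. Also

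$$y^j:=\sum_N\lambda_N^jy_N^j=z^j-\langle z^j,e\rangle e^*\longrightarrow\bar z.$$

Fix $i$, and choose $m$ with $y^i\in\operatorname{conv}(A_1\cup\dots\cup A_m)$. By Proposition 5.1(ii),

$$\|\bar z-y^i\|=\lim_j\|y^j-y^i\|\ge\lim_j\sum_{N>m}\lambda_N^j=1.$$

This holds for every $i$, contradicting $y^i\to\bar z$. So (5.1) holds.

Since $f$ vanishes on $\mathbf Re$, every element of $\operatorname{dom}f^*$ vanishes at $e$. Hence (1.2) fails. □

Combining Theorems 4.1 and 5.1 gives our second characterization.

**COROLLARY 5.1.** *The following properties of a Banach space $X$ are equivalent.*

(a) *$X$ contains no copy of $\ell_1$.*

(b) *Conclusion (1.2) holds whenever $f\in\Gamma_0(X)$ and the locally Lipschitz function $h\le f$ satisfy* (C).

(c) *Whenever a globally Lipschitz function $h$ is bounded above on a line $\mathbf Re$, some element of $\operatorname{cl}\operatorname{conv}(\operatorname{Im}\partial h)$ vanishes at $e$.*

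(d) *Whenever a globally Lipschitz function $h$ lies below an equivalent norm, $\operatorname{cl}\operatorname{conv}(\operatorname{Im}\partial h)$ meets the corresponding closed dual unit ball.*

*Proof.* Theorem 4.1(b) shows that (a) implies (b). Statements (c) and (d) are special cases of (b), with $f=I_{\mathbf Re}+\sup_{\mathbf Re}h$ and with $f$ equal to the norm, respectively.

If (a) fails, Theorem 5.1 shows that (c) fails. In the notation of its proof, define the equivalent norm

$$\nu(x)=\max\Big\{\|x\|,\ \max_{y\in A}|\langle y+e^*,x\rangle|\Big\}.$$

Then $h+e^*\le\nu$ and $\nu(e)=1$. By (5.1), every element of $\operatorname{cl}\operatorname{conv}(\operatorname{Im}\partial(h+e^*))$ takes a value greater than $1$ at $e$. So (d) fails too. □

**COROLLARY 5.2.** *A Banach lattice $X$ is Asplund if and only if (1.1) holds whenever $f\in\Gamma_0(X)$ and the locally Lipschitz function $h\le f$ satisfy* (C).

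*Proof.* One direction is Theorem 4.1(a). If $X$ is not Asplund, then $X^*$ fails the Radon–Nikodým property [18, Theorem 5.7]. By a theorem of Lotz (see [5, p. 95]), a Banach lattice whose dual fails this property contains a copy of $\ell_1$. Theorem 5.1 then applies. □

## 6. Final remarks

The two counterexamples also limit the sandwich theorems of [14], because the slope of an affine function between $f$ and $-g$ belongs to $\operatorname{dom}f^*$.

For the pair in Theorem 3.1, take $g=I_{rB}-\inf_{rB}h$, with $r>0$ small enough that the infimum is finite. This shows that Theorem 2.2 fails in every infinite-dimensional Banach space, even for $h$ of class $C^\infty$.

For the pair in Theorem 5.1, take $g=k\|\cdot\|-h(0)$, where $k$ is a Lipschitz constant for $h$. This shows that the sandwich theorem for globally Lipschitz $h$ [14, Theorem 3.7] fails in every space containing $\ell_1$. It fails even when all three functions are Lipschitz and $\operatorname{Im}\partial h$ is replaced by its convex hull.

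In a reflexive space, by contrast, Proposition 2.1 and Mazur's theorem give (1.2) without assumption (C).

Two questions remain. The first concerns spaces such as the James tree space [12], [13], which contains no copy of $\ell_1$ and is not Asplund.

*Question 1.* Which non-Asplund spaces without a copy of $\ell_1$ satisfy (1.1) for all pairs obeying (C)?

*Question 2.* Which nonreflexive spaces satisfy (1.2) for all $f\in\Gamma_0(X)$ and all locally Lipschitz $h\le f$?
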